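# Which subset aggregates can be estimated with few probes?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a table of $n$ items and a function $f$ of its subsets, e.g., the total salary of a set of people or their number of distinct employers. When $f$ is a sum, Alon, Duffield, Lund and Thorup showed how to order the table at random so that the first few items of any fixed subset give a good estimate. We ask for which other functions this is possible. We count probes and do not charge for computation.

For every monotone subadditive $f$ we determine, within an absolute constant, the least product of the number of probes $k$ and the approximation factor $\rho$, at failure probability $1/3$. The lower bound covers adaptive probing, union-composable sketches, and linear sketches over finite fields. The upper bound uses one probe into one order. The optimal product is within a factor $O(\log n)$ of the distance from $f$ to a coverage function. If a single order has failure probability at most $n^{-6}$, then $f$ is described, within a factor $O(k\rho)$, by ordinary subset sums with scale-dependent weights.

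For symmetric norms of the weights we lose only a factor $1+\varepsilon$ in accuracy. We determine how many probes a single order needs to succeed with high probability, up to factors polynomial in $\varepsilon^{-1}\log n$ in the probes and the table size. For each fixed non-integer $\rho>1$, the hardest norms need $\widetilde\Theta(n^{1/\lceil\rho\rceil})$ probes.

**Categories and Subject Descriptors:** E.1 [Data Structures]; F.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Priority sampling, Sketches, Coverage functions, Symmetric norms

## 1. INTRODUCTION

In priority sampling, item $i$ of a table $T$ gets the priority $w_i/\alpha_i$, where $w_i$ is its weight and the $\alpha_i$ are independent and uniform in $(0,1)$. Alon, Duffield, Lund and Thorup [1] proved that the first $O(\varepsilon^{-2}\log(1/\delta))$ items of a subset, in priority order, give its total weight within $1\pm\varepsilon$ with probability $1-\delta$. They compared this with Cohen's size-estimation framework [7], in which one extreme priority estimates the weight of a union of sets.

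A user may ask for more than sums and unions, for instance the size of the largest department in a selection, or the cost of a network connecting the selected stores. One might hope for a different ingenious order for each such question. We show that for monotone subadditive functions, up to a loss in accuracy that we quantify, the two schemes compared in [1] already account for everything that can be done.

### 1.1 Priority Schemes

Let $|T|=n\ge2$. An *aggregate* is a function $f$ on the subsets of $T$ with $f(\emptyset)=0$, $f(\{i\})>0$ for all $i$, and

$$f(I)\le f(I\cup J)\le f(I)+f(J).$$

A scheme has *factor* $\rho$ and *failure probability* $\delta$ if, for every fixed $I$, its output lies in $[f(I),\rho f(I)]$ with probability at least $1-\delta$. The scheme knows $T$, $f$ and its own random choices. Only $I$ is unknown.

A *priority scheme with $k$ probes* draws an order of $T$ from any distribution. It sees the first $k$ items of $I$, or all of $I$ if $|I|<k$. It has *independent priorities* if the order comes from sorting independent random variables, one per item, with ties broken by index.

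### 1.2 Other Kinds of Access

Our first lower bound allows much more. A *scheme of size $k$* is a randomized scheme of any of the following kinds.

- **Adaptive probing.** The scheme makes $k$ probes. Each names an ordered list of items, which may depend on earlier answers, and returns the first member of $I$ on the list, if any. Priority schemes are a special case.
- **Union-composable sketch.** The scheme sees a $k$-bit string $\sigma(I)$, where $\sigma(I)$ and $\sigma(J)$ determine $\sigma(I\cup J)$.
- **Linear sketch.** The input is any vector $x$ over a finite field, and $I$ is its support. The scheme sees $Mx$ for a random matrix $M$ with $k$ rows.

### 1.3 Which Aggregates?

We say that two sets *meet* if they intersect. A random set $A$ *masks* a random set $B$ if

$$\Pr[A\text{ meets }S]\ \ge\ \Pr[B\text{ meets }S]\qquad\text{for every }S\subseteq T.$$

An aggregate should be hard to estimate if sets of small value can mask sets of large value. Define

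$$\kappa(f)=\sup\frac{t}{\mathsf E[f(A)]},$$

over all $A,B,t$ such that $A$ masks $B$, $\Pr[f(B)\ge t]\ge1/2$, and $\mathsf E[f(A)]>0$. Clearly $\kappa(f)\ge1$. Masking turns out to be the only obstacle.

**THEOREM 1.** *Let $f$ be an aggregate, and fix the failure probability at $1/3$. Every scheme of size $k$ and factor $\rho$ has $k\rho\ge\kappa(f)/48$. There is a priority scheme with one probe and factor $O(\kappa(f))$.*

Thus any of the schemes in Section 1.2 can be replaced by a single priority per item, at the price of a factor $O(k)$ in accuracy. The price can be $\Omega(k/\log k)$; see Section 6.1.

A *coverage function* has the form $g(I)=\sum_S c_S\,[I\text{ meets }S]$ with all $c_S\ge0$. These are the weights of unions that Cohen's framework estimates. Let $\gamma(f)$ be the least $\gamma$ such that $f\le g\le\gamma f$ for some coverage function $g$.

**THEOREM 2.** *Every aggregate satisfies $\kappa(f)/2\le\gamma(f)=O(\kappa(f)\log n)$. For infinitely many $n$ there are aggregates with $\kappa(f)<7$ and $\gamma(f)=\Omega(\log n/\log\log n)$.*

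In particular, an aggregate has a scheme of polylogarithmic size and factor, at failure probability $1/3$, if and only if it is within a polylogarithmic factor of a coverage function.

The scheme of [1] has a further virtue: reading on in the same order makes failure exponentially unlikely. For general aggregates we cannot get this by repetition, since we have only one order. In fact, a small failure probability forces the aggregate to be built from sums.

**THEOREM 3.** *Suppose an aggregate $f$ has a priority scheme with $k$ probes, factor $\rho$, and failure probability at most $n^{-6}$. Then there are weights $w_i(t)\ge0$, indexed by the integer powers $t$ of two and non-increasing in $t$, such that*

$$\sum_{i\in I}w_i(t)\le1\ \text{ if }f(I)<t/\rho,\qquad\sum_{i\in I}w_i(t)\ge4\ \text{ if }f(I)\ge8kt.\tag{1}$$

*Consequently, for every $0<\delta\le1/2$, there is a scheme with independent priorities, $O(\log(1/\delta))$ probes, factor $16k\rho$, and failure probability $\delta$.*

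### 1.4 How Many Probes?

When $f$ is a norm of the selected weights, we can avoid the factor $k$ loss in accuracy. A norm on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes. We view it as a function of finite multisets of positive numbers, and write $x\oplus u$ for the multiset sum. A table with positive weights defines the aggregate $f(I)=\|(w_i)_{i\in I}\|$.

Fix $n$ and $\rho\ge1$. Let $u_1\ge u_2\ge\cdots$ be the entries of a multiset $u$. An index $j\le|u|$ is *$K$-leading* if

$$\|x\oplus u\|\le\rho\|x\|$$

for every multiset $x$ that has at most $n$ entries, at least $Kj$ of which are at least $u_j$. Let $K_\rho(n)$ be the least positive integer $K$ for which every nonempty $u$ has a $K$-leading index. The condition is vacuous when $Kj>n$, so $K_\rho(n)\le n+1$.

**THEOREM 4.** *Fix a symmetric norm, $\rho\ge1$ and $0<\varepsilon\le1/5$. Put $L=1+\lfloor2\log_{1+\varepsilon}(n/\varepsilon)\rfloor$.*

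*(a) For $0<\delta\le1/2$, every table of at most $n$ items has a scheme with independent priorities, factor $(1+6\varepsilon)\rho$, failure probability $\delta$, and $O(K_\rho(n)L^2\varepsilon^{-2}\log(n/\delta))$ probes.*

*(b) Suppose every table of at most $(L+1)n$ items has a priority scheme with $k$ probes, factor $\rho$, and failure probability below $1/(4L)$. Then $K_{(1+4\varepsilon)\rho}(n)\le\lceil2Lk/\varepsilon\rceil$.*

There is no assumption on the range of the weights. Section 6.3 deduces that $\mathrm{poly}(\varepsilon^{-1}\log n)$ probes give factor $1+\varepsilon$ for Orlicz norms and for the sum of the $m$ largest weights. We also find the worst case.

**THEOREM 5.** *Fix a non-integer $\rho>1$ and let $r=\lceil\rho\rceil$. Consider priority schemes with factor $\rho$ and failure probability $1/n$, on tables of at most $n$ items. For every symmetric norm, $O(n^{1/r}\log^3n)$ probes suffice. For every large $n$, some symmetric norm and table require $\Omega(n^{1/r}/\log^2n)$ probes.*

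The exponent thus drops at each integer and is constant in between. For $\rho<2$, the hard norm is the maximum weight plus a multiple of the sum of the $\Theta(\sqrt n)$ largest weights. Each term alone is easy.

### 1.5 Related Approaches

**1.5.1 Sampling for Sums.** Szegedy [14] proved the sharp variance bound conjectured in [1]. Cohen [8] constructs samples that serve many sums at once, but these are not prefixes of one order common to all subsets.

**1.5.2 Sketching Norms.** Andoni, Krauthgamer and Razenshteyn [3] showed that small distance sketches for a norm yield an embedding into $\ell_{1-\varepsilon}$. This is the model for Theorems 1 and 2, where unions replace differences of vectors. Błasiok et al. [6] characterized the streaming space of symmetric norms. Their answer differs from ours: the maximum is hard for them and takes one probe here. Andoni et al. [4] approximate Orlicz and top-$m$ norms by maxima of independently rescaled coordinates. In our terms, these are one-probe schemes with a constant factor.

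**1.5.3 Set Functions.** Yaroslavtsev and Zhou [15] bound the size of linear sketches over $\mathbb F_2$ for several classes of set functions. Devanur et al. [10] study approximation by coverage functions.

### 1.6 What Is Borrowed

The cores and pools of sketches in Section 2.1 come from Cohen, Nelson, Sarlós, Singhal and Stemmer [9], who use them to attack cardinality sketches. The count that bounds a pool is the sampling lemma of Clarkson and of Gärtner and Welzl [12]. Subsampling weight levels, as in Section 5, follows Indyk and Woodruff [13]. To our knowledge, the parameters $\kappa$ and $K_\rho$ and the five theorems are new.

## 2. THE PRODUCT OF SIZE AND FACTOR

This section proves Theorem 1. We write $\kappa=\kappa(f)$.

### 2.1 The Lower Bound

Fix the random choices of a scheme of size $k$. To each $I$ we attach a *core* $C(I)\subseteq I$ of at most $k$ items, and a *pool* $P(I)$ disjoint from $I$, such that

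$$P(J)=P(I)\quad\text{whenever }C(I)\subseteq J\subseteq I.\tag{2}$$

For any sets $I$ and $B$ we also name a *low input*, of value at most $f(I)$, and a *high input*, of value at least $f(B\setminus I)$. These inputs do not depend on the scheme's random choices. If $B$ misses $P(I)$, they give the same output distribution.

*Adaptive probing.* The core consists of the items returned on input $I$. The pool consists of the items passed over, including the whole list when a probe returns nothing. Every set that contains the core and misses the pool gets the same answers. The two inputs are $I$ and $I\cup B$.

*Union-composable sketches.* Let $C=C(I)$ be a minimal subset of $I$ with the same sketch. Its subsets have distinct sketches. Indeed, if $X,Y\subseteq C$ have the same sketch and $i\in X\setminus Y$, then taking unions with $C\setminus\{i\}$ contradicts minimality. Hence $|C|\le k$.

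Let $P(I)=\{i:\sigma(I\cup\{i\})\ne\sigma(I)\}$, which depends only on $\sigma(I)$. If $C\subseteq J\subseteq I$, then $\sigma(J)=\sigma(C\cup J)=\sigma(I\cup J)=\sigma(I)$, which gives (2). Items outside the pool can be added one at a time without changing the sketch. The inputs are again $I$ and $I\cup B$.

*Linear sketches.* The core indexes a basis of the columns of $M$ indexed by $I$. The pool indexes the columns outside their span. The low input is uniformly random on $I$ and zero elsewhere. The high input is the low input plus the indicator of $B\setminus I$. If $B$ misses the pool, both sketches are uniform on the span.

Now take $A,B$ and $t>0$ as in the definition of $\kappa$. Put

$$\lambda=\frac{t}{4\rho\,\mathsf E[f(A)]},\qquad m=\lfloor\lambda\rfloor.$$

Let $H$ be the union of $m$ independent copies of $A$. We take $H$, $A$, $B$ and the scheme to be independent.

Among $m+1$ copies of $A$, some $k$ or fewer cover the core of their union. By (2), removing any other copy leaves the pool unchanged, and so disjoint from that copy. Symmetry between the copies gives

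$$\Pr[A\text{ meets }P(H)]\le k/(m+1)\le k/\lambda.\tag{3}$$

By subadditivity, $\mathsf E[f(H)]\le t/(4\rho)$. So with probability at least $1/4$ we have both $f(H)<t/(2\rho)$ and $f(B)\ge t$. Fix such $H$ and $B$, and note that $f(B\setminus H)>t/2$. The output is below $t/2$ with probability at least $2/3$ on the low input, and with probability at most $1/3$ on the high input. Hence $B$ meets $P(H)$ with probability at least $1/3$ over the scheme. Altogether,

$$\Pr[B\text{ meets }P(H)]\ge1/12.\tag{4}$$

Since $A$ masks $B$, (3) and (4) give $\lambda\le12k$. Thus $\kappa\le48k\rho$. In particular, $\kappa$ is finite.

### 2.2 One Scale

We claim that for each $t>0$ there is a random set $S_t$ such that, for all $I$,

$$\Pr[S_t\text{ meets }I]\le\frac{6\kappa f(I)}t,\qquad\text{and}\qquad\Pr[S_t\text{ meets }I]\ge\frac14\ \text{ if }f(I)\ge t.\tag{5}$$

If $t>f(T)$, take $S_t=\emptyset$. Otherwise consider a finite zero-sum game. We choose $S$, and the opponent chooses $A\ne\emptyset$ and $B$ with $f(B)\ge t$. We receive

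$$[B\text{ meets }S]-\frac{t}{8\kappa f(A)}\,[A\text{ meets }S].$$

A mixed strategy that guarantees $1/4$ satisfies (5). By the minimax theorem, it suffices to earn $1/4$ against each mixed strategy of the opponent.

Given such a strategy, put $\nu(A)=\Pr[A]\,t/(2\kappa f(A))$. Let $\nu[S]$ be the sum of $\nu(A)$ over the sets $A$ meeting $S$. Our expected payoff is $\Pr[B\text{ meets }S]-\nu[S]/4$.

Select each set $A$ independently with probability $1-e^{-\nu(A)}$, and let $A^*$ be the union of the selected sets. Then

$$\mathsf E[f(A^*)]\le t/(2\kappa),\qquad\Pr[A^*\text{ meets }S]=1-e^{-\nu[S]}.$$

Among the sets $U$ with $\nu[U]\le2\Pr[B\text{ meets }U]$, which include $\emptyset$, choose one maximizing $\Pr[B\text{ meets }U]$. If this probability is at least $1/2$, then $U$ earns at least $1/4$.

Suppose it is smaller. Let $B^*$ be empty with probability $1/2$, and otherwise be distributed as $B$ conditioned on missing $U$. By the definition of $\kappa$, $A^*$ does not mask $B^*$. So some $S$ has

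$$1-e^{-\nu[S]}<z,\qquad\text{where }z=\Pr[B^*\text{ meets }S].$$

Here $0<z\le1/2$, so $\nu[S]\le2z$. Also $z\le\Pr[B\text{ meets }S\text{ and misses }U]$. Then $U\cup S$ contradicts the choice of $U$. This proves (5).

### 2.3 One Probe

For every integer power $t$ of two, let $U_t$ be the union of seven independent copies of $S_t$. The priority of item $i$ is the largest $t$ with $i\in U_t$, or zero if there is none. One probe finds the highest priority $q$ in a nonempty set $I$.

Apply (5) to the largest $t\le f(I)$. It gives $q>f(I)/2$, except with probability $(3/4)^7<1/6$. In the other direction,

$$\Pr[q\ge504\kappa f(I)]\le\sum_{t\ge504\kappa f(I)}\frac{42\kappa f(I)}t\le\frac16.$$

So the output $2q$ has factor $1008\kappa$, and Theorem 1 follows.

## 3. THE DISTANCE TO COVERAGE

We turn to Theorem 2. If $A$ masks $B$, then $\mathsf E[g(B)]\le\mathsf E[g(A)]$ for every coverage function $g$. If moreover $f\le g\le\gamma f$ and $\Pr[f(B)\ge t]\ge1/2$, we get $t/2\le\gamma\,\mathsf E[f(A)]$. Hence $\kappa\le2\gamma(f)$.

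For the other direction, obtain $S'_t$ from $S_t$ by deleting the items with $f(\{i\})<t/n$. Summing over the integer powers of two, define the coverage function

$$g(I)=16\sum_t t\,\Pr[S'_t\text{ meets }I].$$

For nonempty $I$, choose $t$ with $2t\le f(I)<4t$. Deleting from $I$ the items with $f(\{i\})<t/n$ lowers its value by at most $t$. By (5), this term alone gives $g(I)\ge4t\ge f(I)$.

The terms with $t\le f(I)$ total at most $32f(I)$. Those with $t>nf(I)$ vanish. Each of the $O(\log n)$ others is at most $96\kappa f(I)$. Hence $\gamma(f)=O(\kappa\log n)$.

### 3.1 The Logarithm Is Nearly Necessary

Let $h\ge2$. The items are the pairs $(y,\ell)$ with $1\le y\le h^h$ and level $1\le\ell\le h$, so $n=h^{h+1}$. Let $d_\ell(I)$ count the distinct $y$ among the items of $I$ with level above $\ell$. With $c_0=0$ and $c_\ell=h^\ell$ for $\ell\ge1$, put

$$f(I)=\min_{0\le\ell\le h}\big(c_\ell+d_\ell(I)\big).$$

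This function is monotone. It is subadditive because for a union we may use the larger of the two minimizing indices.

Given $t$, take the largest $\ell$ with $c_\ell\le t/2$. Select each $y$ independently with probability $\min\{1,2/t\}$. Let $S$ consist of the items with a selected $y$ and level above $\ell$.

If $f(I)\ge t$, then $d_\ell(I)\ge t/2$, so $S$ meets $I$ with probability at least $1-1/e$. If $f(I)\le t/2$, the minimizing index is at most $\ell$, so $d_\ell(I)\le f(I)$. It follows that $\Pr[S\text{ meets }I]\le2f(I)/t$ for all $I$. Testing a masking pair against $S$ gives $\kappa\le4/(1-1/e)<7$.

Now suppose a coverage function satisfies $f\le g\le\gamma f$ with $\gamma<h/2$. Let $T_\ell$ be the set of items of level at most $\ell$. Then $g(T_{\ell-1})\le h^\ell/2$, whereas any $h^\ell$ items of level $\ell$ have $f$-value $h^\ell$.

Coverage functions are submodular. Hence adding $(y,\ell)$ to $T_{\ell-1}$ increases $g$ by at least $1/2$, on average over $y$. By submodularity again, $g(\{(y,1),\dots,(y,h)\})$ is at least $h/2$ on average. But $f$ equals 1 on these sets, a contradiction. So $\gamma(f)\ge h/2$, which finishes Theorem 2.

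## 4. SMALL FAILURE PROBABILITY

Assume the hypothesis of Theorem 3. Throughout this section, $t$ is an integer power of two.

### 4.1 Finding the Weights

We first find numbers $\mu_t(i)\in[0,1]$, non-increasing in $t$, whose subset sums satisfy

$$\mu_t(A)\le k\ \text{ if }\rho f(A)<t,\qquad\mu_t(B)\ge1\ \text{ if }f(B)\ge t.\tag{6}$$

Call $t$ *essential* if $t\le f(I)<2t$ for some $I$. Every positive value $f(I)$ lies in $[f(\{i\}),nf(\{i\})]$ for some $i$. So there are at most $n(\log_2n+2)$ essential $t$. It suffices to treat these. For any other $t$, we copy the numbers of the next larger essential value, or use zeros if there is none.

There are now $d\le n^2(\log_2n+2)$ unknowns. Each constraint in (6), together with the range and monotonicity conditions, defines a convex subset of $\mathbb R^d$. By Helly's theorem, it suffices to satisfy any $d+1$ of the constraints.

Take the sets $A$ and $B$ occurring in these constraints. The sets $A$ and the unions $A\cup B$ number at most $(d+2)^2/4<n^6$. Some outcome of the scheme's random choices is therefore correct on all of them. Fix that outcome.

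Let $\Pi_t$ be the longest prefix of the order that contains at most $k$ items of each of our sets $A$ with $\rho f(A)<t$. Let $\mu_t$ be its indicator. These prefixes shrink as $t$ grows, and they satisfy the chosen constraints of the first kind.

Suppose one of our sets $B$ has $f(B)\ge t$ and misses $\Pi_t$. Then $\Pi_t\ne T$, so it contains exactly $k$ items of one of our sets $A$ with $\rho f(A)<t$. The sets $A$ and $A\cup B$ have the same first $k$ items. Yet the output is below $t$ on $A$ and at least $t$ on $A\cup B$. This contradiction proves (6).

Put $w_i(t)=4$ if $f(\{i\})\ge t$, and $w_i(t)=\mu_t(i)/k$ otherwise. The first half of (1) follows from (6).

For the second half, suppose $\sum_{i\in I}w_i(t)<4$. Then $\mu_t(I)<4k$, and every item of $I$ has value below $t$. Partition $I$ into as few parts as possible, each being a single item or having $\mu_t$-weight below 1. At most one part has weight below $1/2$, so there are at most $8k$ parts. By (6), each has value below $t$. Hence $f(I)<8kt$, proving (1).

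### 4.2 Independent Priorities

Let $R=\lceil3\ln(2/\delta)\rceil$. With independent uniform $\alpha_i\in(0,1)$, let the priority $q_i$ be the largest $t$ with $\alpha_i\le Rw_i(t)$. Define

$$\widehat W_t=\sum_{i\in I,\ q_i\ge t}\max\{w_i(t),1/R\}.$$

This is the estimator of [1] with a fixed threshold. Its mean is $\sum_{i\in I}w_i(t)$, and it is non-increasing in $t$.

For nonempty $I$, let $\hat t$ be the largest $t$ with $\widehat W_t\ge2$. Every term is at least $1/R$, so the first $2R$ items of $I$ determine $\hat t$.

Terms larger than $1/R$ are deterministic, so $R\widehat W_t$ can be written as a sum of independent variables in $[0,1]$. Apply Chernoff bounds and (1) at the largest $t\le f(I)/(8k)$ and at the smallest $t>\rho f(I)$. Except with probability $e^{-R/2}+e^{-R/3}\le\delta$, we obtain

$$f(I)/(16k)<\hat t\le\rho f(I).$$

The output $16k\hat t$ establishes Theorem 3.

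## 5. SYMMETRIC NORMS

Scale the norm so that a single entry 1 has norm 1. The norm is then monotone, and lies between the largest entry and the sum of the entries.

Let $N_x(v)$ count the entries of $x$ that are at least $v$. For $\lambda\ge1$,

$$N_x(v)\le\lambda N_y(v)\text{ for all }v>0\quad\Longrightarrow\quad\|x\|\le\lambda\|y\|.\tag{7}$$

Indeed, the sum of the $m$ largest entries of $x$ is $\int_0^\infty\min\{m,N_x(v)\}\,dv$. So $x$ is weakly majorized by $\lambda y$, and symmetric norms are monotone under weak majorization.

### 5.1 Building the Order

We prove Theorem 4(a). Write $K=K_\rho(n)$. Let $R=\lceil C\varepsilon^{-2}\log(n/\delta)\rceil$ for a large constant $C$, and let $k=8KL^2R$. Round the weights down to powers of $1+\varepsilon$, and call the resulting values *levels*.

Each level $v$ has a *slack* $b_v$, initially the power of two in $[n,2n)$. While some slack is positive, we perform the following step.

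1. Let $v^*$ be the highest level with positive slack. Let $u$ consist of $b_v$ copies of each level $v\ge\varepsilon v^*/n$.
2. Take a $K$-leading index $j$ of $u$. Among the levels at least $u_j$, choose a level $v$ of largest slack $b=b_v$. Since $u$ has at most $L$ levels, $j\le Lb$.
3. Put $p=\min\{1,R/b\}$. *Release* all unreleased items $i$ of level $v$ with $\alpha_i\le p$. Replace $b_v$ by $\lfloor b/2\rfloor$.

The sequence of steps is deterministic, and there are $O(n\log n)$ of them. We order the table by release step. These priorities are independent.

**Estimating the counts.** Let $c$ be the multiset of rounded weights of $I$, with multiplicities $c_v$. After a step with parameters $v,b,p$, the number $Z$ of released items of $I$ at level $v$ is binomial with parameters $c_v,p$. By Chernoff bounds, with probability at least $1-\delta$, all steps satisfy

$$|Z/p-c_v|\le\varepsilon(c_v+b).\tag{8}$$

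Assume this from now on.

We maintain a multiset $y$, initially empty. If $p=1$, the step sets the multiplicity $y_v$ to $Z$. Otherwise it raises $y_v$ to $\lceil(Z/p-\varepsilon b)/(1+\varepsilon)\rceil$, if that is larger. In the second case $b$ is even, and $2\varepsilon b/(1-\varepsilon)\le b/2$. So (8) shows that, between steps, every level satisfies

$$y_v\le c_v\le(1+3\varepsilon)y_v+b_v.\tag{9}$$

The entries of $c$ below $\varepsilon v^*/n$ sum to at most $\varepsilon v^*\le\varepsilon\|u\|$. By (7) and (9), at the start of every step,

$$\|c\|\le(1+4\varepsilon)\|y\oplus u\|.\tag{10}$$

**The output.** If $|I|<k$, we answer exactly. Otherwise let $\hat y$ be the value of $y$ at the start of the step that releases the $k$th item of $I$. The first $k$ items determine $\hat y$, and $\|\hat y\|\le\|c\|$. We claim that

$$\|c\|\le(1+4\varepsilon)\rho\|\hat y\|.\tag{11}$$

Since $y$ only grows, we may check this for $y$ at the start of any step that releases one of the first $k$ items. Let $v_{\max}$ be the highest level in $I$.

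Suppose one of these items has level below $(\varepsilon/n)^2v_{\max}$. At the start of its step, $v^*<\varepsilon v_{\max}/n$. All levels above $v^*$ have slack zero and are known exactly. The remaining entries of $c$ sum to at most $\varepsilon v_{\max}\le\varepsilon\|y\|$. So (11) holds.

Otherwise the first $k$ items occupy at most $L$ levels, and some level $v$ has at least $k/L$ of them. Consider the step releasing the last of these. There $Z/p\ge(k/L)(b/R)=8KLb$, so (8) gives $c_v\ge6KLb$. By (9), at the start of that step,

$$y_v\ge\frac{c_v-b}{1+3\varepsilon}\ge KLb\ge Kj.$$

The multiset $y$ has at most $n$ entries, $v\ge u_j$, and $j$ is $K$-leading. Hence $\|y\oplus u\|\le\rho\|y\|$, and (10) gives (11).

Rounding costs a further factor $1+\varepsilon$. So the output $(1+6\varepsilon)\rho\|\hat y\|$ proves part (a).

### 5.2 The Lower Bound

For part (b), put $K=\lceil2Lk/\varepsilon\rceil$. Suppose some $u$ has no $K$-leading index for the factor $(1+4\varepsilon)\rho$. Then for each $j\le|u|$ there is a multiset $x^{(j)}$ with at most $n$ entries, at least $Kj$ of them at least $u_j$, such that

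$$\|x^{(j)}\oplus u\|>(1+4\varepsilon)\rho\|x^{(j)}\|.\tag{12}$$

In particular, $K|u|\le n$.

Delete the entries of $u$ below $\varepsilon u_1/n$, and round the others down to the form $u_1(1+\varepsilon)^{-\ell}$ with $\ell$ an integer. The result $u'$ has at most $L$ distinct values $v$, with multiplicities $b_v$. For every $x$,

$$\|x\oplus u\|\le(1+2\varepsilon)\|x\oplus u'\|.\tag{13}$$

For each $v$, let $x_v=x^{(j)}$, where $j$ is the last index rounded to $v$. Then $x_v$ has at least $Kb_v$ entries that are at least $v$.

For each $v$, our table contains a set $X_v$ with weights $x_v$, and a *block* $T_v$ of $2Lkb_v$ items of weight $v$. All these sets are disjoint. Since $2Lk\le\varepsilon K$, there are at most $(L+1)n$ items.

Let $I_v=X_v\cup T_v$. Let $B$ consist of a uniformly random set of $b_v$ items from each block $T_v$. By (7), $f(I_v)\le(1+\varepsilon)\|x_v\|$. By (12) and (13),

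$$f(I_v\cup B)\ge\|x_v\oplus u'\|>(1+\varepsilon)\rho\|x_v\|\ge\rho f(I_v).$$

So no output is correct for both $I_v$ and $I_v\cup B$.

Given the order, take the shortest prefix containing $k$ items of some block $T_v$. It contains at most $Lk$ block items, each belonging to $B$ with probability $1/(2Lk)$. So $B$ misses the prefix with probability at least $1/2$. In that case $I_v$ and $I_v\cup B$ have the same first $k$ items.

With probability at least $1/2$, the scheme therefore fails on one of the at most $2L$ sets $I_v$ and $I_v\cup B$. For each fixed $B$, a union bound makes this probability less than $1/2$. This contradiction finishes Theorem 4.

### 5.3 The Hardest Norms

We prove Theorem 5, starting with the upper bound. Let $Q=\lceil n^{1/r}\rceil$ and $K=\lceil Q/\varepsilon\rceil$. We show that $K_{r-1+\varepsilon}(n)\le K$.

If $|u|\ge Q^{r-1}$, the last index is vacuously $K$-leading. Otherwise, cut $u$ into at most $r-1$ nonempty runs, where run $i$ has its indices in $[Q^i,Q^{i+1})$. Run $i$ is dominated by the multiset $z_i$ consisting of $Q^{i+1}$ copies of $u_{Q^i}$. Choose $i$ maximizing $\|z_i\|$, and put $j=Q^i$.

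Suppose $x$ has $Kj$ entries that are at least $u_j$. By (7), adding run $i$ increases its norm by a factor of at most $1+\varepsilon$. Each of the at most $r-2$ other runs has norm at most $\|z_i\|\le\|x\|$. So $\|x\oplus u\|\le(r-1+\varepsilon)\|x\|$. Since $\rho>r-1$, Theorem 4(a) with a small constant $\varepsilon$ gives the upper bound.

For the lower bound, fix $\varepsilon\le1/5$ and an integer $H\ge2$ such that

$$(1+4\varepsilon)\,\rho\,\Big(1+\frac2{H-1}\Big)<r.$$

For a positive integer $K$, let $Q=KH^2$. Let $\mathrm{top}_m(x)$ be the sum of the $m$ largest absolute values in $x$. Ignoring normalization, define

$$\|x\|=\sum_{i=0}^{r-1}(H/Q)^i\,\mathrm{top}_{Q^i}(x).$$

Let $u$ have $Q^{r-1}$ entries, with $u_j=H^{-\lceil\log_Qj\rceil}$. Every term of $\|u\|$ is at least 1, so $\|u\|\ge r$.

Given $j$, put $i=\lceil\log_Qj\rceil$, and let $x$ consist of $KQ^i\ge Kj$ copies of $u_j$. Term $i'$ of $\|x\|$ is at most $H^{-|i-i'|}$. Hence $\|x\|\le1+2/(H-1)$, whereas $\|x\oplus u\|\ge r$. No index is $K$-leading, so

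$$K_{(1+4\varepsilon)\rho}(n')>K\quad\text{whenever }n'\ge K^rH^{2r}.$$

Take $n'=\Theta(n/\log n)$, small enough that the tables in Theorem 4(b) have at most $n$ items. With $K=\Theta((n')^{1/r})$, that theorem gives $k=\Omega(n^{1/r}/\log^2n)$. Theorem 5 is proved.

## 6. EXAMPLES

### 6.1 Groups

Divide the table into $r$ groups of $r$ items. Let $f(I)$ be the largest number of items that $I$ has in one group.

Let $A$ contain one independent uniform item from each group. Let $B$ be empty with probability $1/2$, and otherwise a uniformly random group. If $S$ meets $h$ groups, then

$$\Pr[A\text{ meets }S]\ge1-(1-1/r)^h\ge h/(2r)=\Pr[B\text{ meets }S].$$

Hence $\kappa(f)\ge r=\sqrt n$. On the other hand, a priority sample of size $O(\log r)$ from each group gives a constant factor by [1], using $k=O(r\log r)$ probes. So going from $k$ probes to one can cost a factor $\Omega(k/\log k)$.

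Next let $f(I)$ be the number of groups that $I$ meets. This is a coverage function, so one probe gives a constant factor at failure probability $1/3$. At failure probability $n^{-6}$, a priority scheme can need $\Omega(n/\rho^2)$ probes. To see this, let $t$ be the smallest power of two above $\rho$, and take $t$ equal groups. By (6), each group has an item with $\mu_t(i)\le kt/n$. These $t$ items together have value $t$, so (6) gives $kt^2/n\ge1$.

### 6.2 Connecting a Subset

Let $T$ be the vertex set of a connected graph with a root. For nonempty $I$, let $f(I)$ be the fewest vertices in a connected subgraph containing $I$ and the root.

Every $n$-point metric has a random dominating tree metric with expected stretch $O(\log n)$ [11]. In a tree, the length needed to connect $I$ to the root is a coverage function. Thus $\gamma(f)=O(\log n)$, and one probe gives factor $O(\log n)$.

This is tight. Take a graph of constant degree $d$ whose nontrivial eigenvalues have absolute value at most $d/2$. As in lower bounds for universal Steiner trees [5], let $A$ be the vertex set of a stationary random walk, here with $2s$ steps, where $s=\lceil\log_2n\rceil$. Then $f(A)=O(\log n)$. The walk misses a set of density $\sigma$ with probability at most $(1-\sigma/2)^{2s}\le e^{-\sigma s}$ [2, Section 9.2].

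Let $B$ consist of $s$ independent uniform vertices with probability $0.6$, and be empty otherwise. Since $0.6\min\{1,\sigma s\}\le1-e^{-\sigma s}$, $A$ masks $B$. With probability $1-o(1)$, the $s$ vertices are at pairwise distance $\Omega(\log n)$, and connecting them takes $\Omega(\log^2n)$ vertices. So every scheme in Theorem 1 has $k\rho=\Omega(\log n)$ on this graph.

### 6.3 Easy Norms

We bound $K_{1+\varepsilon}(n)$ in three cases. We may assume $|u|\le n$. Put $h=1+\ln n$, and let $x$ have at least $Kj$ entries that are at least $u_j$.

*Norms of polynomial growth.* Let $\varphi(m)$ be the norm of $m$ ones, and suppose $\varphi(am)\ge c\,a^{1/p}\varphi(m)$ for all positive integers $a,m$. Choose $j$ maximizing $\beta=u_j\varphi(j)$. Cutting $u$ at the powers of two gives $\|u\|\le\beta\log_2(2n)$, while $\|x\|\ge cK^{1/p}\beta$. So $K=\lceil(\log_2(2n)/(c\varepsilon))^p\rceil$ suffices.

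*Orlicz norms.* Let $G$ be convex and strictly increasing with $G(0)=0$, and define $\|x\|$ by $\sum_iG(x_i/\|x\|)=1$. Choose $t$ with $\sum_iG(u_i/t)=\varepsilon$. Some $j$ has $jG(u_j/t)\ge\varepsilon/h$. With $K=\lceil h/\varepsilon\rceil$ we get $\|x\|\ge t$. Hence $\sum_iG(u_i/\|x\|)\le\varepsilon$, and convexity gives $\|x\oplus u\|\le(1+\varepsilon)\|x\|$.

*The $m$ largest weights.* Let $m'=\max\{1,\lfloor\varepsilon m/h\rfloor\}$ and $K=\lceil3h/\varepsilon^2\rceil$. Choose $j\le\min\{m',|u|\}$ maximizing $\beta=ju_j$. Then $\|u\|\le\beta(h+m/m')\le3h\beta/\varepsilon$. If $Kj\le m$, then $\|x\|\ge K\beta\ge\|u\|/\varepsilon$. Otherwise only $u_1,\dots,u_{j-1}$ can increase the norm of $x$. If $j>1$, their sum is at most $h\beta\le\varepsilon mu_j\le\varepsilon\|x\|$.

## 7. CONCLUDING REMARKS

Up to the losses stated in Theorems 1–3, a monotone subadditive function can be estimated with few probes exactly when it is close to the weight of a union. Doing so reliably from one order forces it to be built from subset sums. For symmetric norms, a greedy order with independent priorities is nearly optimal among schemes with small failure probability.

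Our general constructions use the minimax theorem and Helly's theorem, and we have no efficient versions of them. We also do not know whether the logarithm in Theorem 2 is needed when $f$ is submodular.
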